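# Shifted Iterative Refinement Solves Positive Definite Systems to Any Fixed Componentwise Backward Error in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a symmetric positive definite or semidefinite matrix of order $n$, with positive diagonal and $N$ nonzero entries. We give a deterministic iterative refinement that computes, for any $b$, a vector $x$ with $|b-Ax|\le\varepsilon(|A||x|+|b|)$ in every row. It takes $O(N\varepsilon^{-1}\log(2n/\varepsilon))$ operations in floating-point arithmetic with $O(\log(2n/\varepsilon))$ significant bits, provided that no overflow or underflow occurs. Neither bound depends on the condition number or on the magnitudes of the entries of $A$, $b$ and $x$. If $A$, scaled to unit diagonal, has smallest eigenvalue $\nu$, the factor $\varepsilon^{-1}$ improves to $(\nu+\varepsilon)^{-1}$. No factorization is used.

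**Keywords:** linear system of equations, iterative refinement, ill-conditioned, diagonal shift, componentwise backward error, nearly linear time.

## 1. Introduction

We are concerned with the linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric, has $N$ nonzero entries, and has a positive diagonal part $D$. We write $\nu$ for the smallest eigenvalue of $D^{-1/2}AD^{-1/2}$. The main case is that of a symmetric positive definite (SPD) matrix, which may be arbitrarily ill-conditioned. An approximate solution is then naturally judged by its *componentwise backward error*

$$\omega(x)=\max_j\frac{|b-Ax|_j}{(|A||x|+|b|)_j},$$

where absolute values are taken entrywise and $0/0=0$. A small $\omega(x)$ means that $x$ solves a system with the same zero pattern, each of whose entries is relatively close to the given one [9]. Unlike the normwise backward error, $\omega$ is unaffected by scaling the equations or the unknowns.

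An old remedy for ill-conditioning is to work with a shifted matrix and refine [10, 13]. Salkuyeh and Fahim [11] studied the two-step refinement

$$x_{m+1}=x_m+(\alpha I+A)^{-1}\big[b-Ax_m+\beta(x_m-x_{m-1})\big],\qquad \alpha\ge0,$$

which for $\beta=0$ is the method of Wu, Shao and Zhu [13]. They determined the values of $\beta$ for which it converges in exact arithmetic. The method uses a Cholesky factorization, and its speed depends on the smallest eigenvalue of $A$. Their paper also points out the unreliability of general rules for scaling. This raises the question of how cheaply a shifted refinement can satisfy *every* equation on its own scale, with no information on conditioning or scaling.

Three lines of earlier work bear on this question.

Skeel [12] proved that Gaussian elimination with one refinement step gives $\omega(x)$ of the order of the unit roundoff. His theorem requires that $A$ not be too ill-conditioned and that the entries of $|A||x|$ not vary too widely. The second requirement often fails for sparse systems, which led Arioli, Demmel and Duff [2] to relax the error measure.

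Dereziński, Nakatsukasa and Rebrova [4] showed that, on every positive semidefinite system, $k$ Richardson steps give a *normwise* backward error of at most $1/k$. A Krylov method improves this to $O(1/k^2)$. Dereziński, Mahoney, Meyer and Musco [3] obtain normwise backward error $\varepsilon$ for every symmetric matrix with $O(1/\varepsilon)$ matrix-vector products. These results have no componentwise counterpart for Krylov methods, which can need $n$ steps to reach $\omega(x)\le1/4$ even when the condition number is at most $3$ (Example 1).

Finally, entrywise accurate solutions can be computed in almost linear time, by a randomized algorithm, when $A$ is a symmetric diagonally dominant M-matrix and $b\ge0$ [5]; see also [7]. These results rely on the sign pattern, which excludes cancellation.

In this paper we show that no sign pattern is needed for a componentwise backward error bound. For every positive semidefinite $A$ with positive diagonal, our method achieves $\omega(x)\le\varepsilon$ in

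$$O\!\left(\frac{N\log(2n/\varepsilon)}{\nu+\varepsilon}\right)$$

operations. It uses floating-point numbers with $O(\log(2n/\varepsilon))$ significant bits, and we assume that no overflow or underflow occurs. For fixed $\varepsilon$, this is within a logarithmic factor of the cost of reading the matrix. When $\nu$ is bounded away from zero, the dependence on $\varepsilon$ is only logarithmic. We know of no earlier nearly linear bound for this error measure on general SPD matrices.

Several ingredients come from elsewhere. The shift is that of [10, 11, 13]. Fixing the large unknowns as a threshold decreases is an idea of [5, 7]. Thresholds weighted by the number of nonzeros in a row, and the corresponding $\ell_1$ penalty, come from local PageRank algorithms [1, 6]. A decreasing $\ell_1$ penalty is used in [14], forward and backward steps of fixed length in [16], and coordinate steps of halving length in [15]. The main new step is Lemma 3, which bounds the work over all scales together in the presence of cancellation.

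Section 2 presents and analyses the method. Section 3 contains examples, and Section 4 states the limitations of the result.

## 2. New method

We use binary floating-point arithmetic with rounding to nearest, unit roundoff $u$, and no overflow or underflow. An *operation* is an arithmetic operation, a square root, a comparison, an access to an exponent, or a manipulation of an index. The matrix is stored by lists of the nonzero entries of its rows.

Let $\varepsilon\le1$ be a power of two. Throughout, we assume that

$$\nu\ge-\varepsilon/8,\qquad u\le 2^{-41}\varepsilon^3n^{-4}. \tag{2}$$

The first condition holds for every positive semidefinite matrix with positive diagonal. The second asks for $3\log_2(1/\varepsilon)+4\log_2n+41$ bits.

We first shift and scale (1). Put $\alpha=\varepsilon/2$ and compute, in floating point,

$$s_j=\sqrt{(1+\alpha)a_{jj}},\qquad c_{jj}=1,\qquad c_{jk}=\frac{a_{jk}}{s_js_k}\ \ (j\ne k),\qquad f_j=\frac{b_j}{s_j}. \tag{3}$$

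From now on $S=\operatorname{diag}(s_j)$, $C=(c_{jk})$ and $f$ denote the computed quantities. We refine a solution of $Cz=f$.

Let $d_j$ be the number of nonzeros in row $j$, and let $w_j$ be the least power of two with $w_j^2\ge d_j$. Set

$$W=\sum_jw_j^2<4N\le4n^2,\qquad \|v\|_w=\sum_jw_j|v_j|,\qquad \Theta=2^{17}n/\varepsilon^2 .$$

The method passes through *levels* with step lengths $h_t=2^{-t}h_0$. It keeps a set $F$ of *free* unknowns. The other unknowns are *frozen*, and their contributions have been moved to the right-hand side $g$. At a level with step length $h$, the method decreases

$$\Phi(z)=\tfrac12z_F^TC_{FF}z_F-g_F^Tz_F+60h\|z_F\|_w .$$

The last term discourages temporary values in unknowns whose final values are much smaller than $h$.

A *move* $(j,\sigma)$, where $j\in F$ and $\sigma=\pm1$, adds $\sigma hw_j$ to $z_j$. Let $r=g_F-C_{FF}z_F$. Put $\pi=-1$ if $\sigma z_j<0$, and $\pi=1$ otherwise. If $z_j$ is an integer multiple of $hw_j$, the move decreases $\Phi$ by exactly

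$$hw_j\left(\sigma r_j-60\pi hw_j-\tfrac12hw_j\right). \tag{4}$$

We call the move *admissible* if the computed residual $\hat r$ satisfies

$$\sigma\hat r_j>(60\pi+2)hw_j. \tag{5}$$

**Algorithm 1.** `Shifted refinement by levels`

1. If $b=0$, return $x=0$. Otherwise form (3), and set $z=0$, $g=f$, $F=\{1,\dots,n\}$. Let $h_0$ be the least power of two with $|f_j|\le60h_0w_j$ for all $j$.
2. For $t=1,2,\dots$, until $z_F=0$ and $g_F=0$, Do
3. $\quad h=h_t$, $\ \hat r=g_F-C_{FF}z_F$
4. $\quad$ While some move $(j,\sigma)$ is admissible Do
5. $\qquad z_j=z_j+\sigma hw_j$, and $\hat r_k=\hat r_k-c_{kj}\sigma hw_j$ for $k\in F$
6. $\quad$ EndDo
7. $\quad$ Remove from $F$ all $j$ with $|z_j|\ge\Theta h$. For each of them, set $g_k=g_k-c_{kj}z_j$ for the remaining $k\in F$.
8. EndDo
9. Return $x_j=z_j/s_j$, $j=1,\dots,n$.

Admissible moves may be taken in any order, and an empty $F$ satisfies the stopping test. The implementation described in the proof of Theorem 2 skips levels at which nothing happens and does not scan inactive unknowns.

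We recall the meaning of $\omega$ before stating the main result.

**Theorem 1.** (Oettli and Prager [9]) *We have $\omega(x)\le\varepsilon$ if and only if $(A+E)x=b+e$ for some $E$ and $e$ with $|E|\le\varepsilon|A|$ and $|e|\le\varepsilon|b|$.*

**Theorem 2.** *Let $A$ be symmetric with positive diagonal, let $\varepsilon\le1$ be a power of two, and assume (2). For every $b$, Algorithm 1 can be implemented so that it stops after*

$$O\!\left(\frac{N\log(2n/\varepsilon)}{\nu+\varepsilon}\right)$$

*operations, with an absolute implied constant. The computed vector satisfies*

$$\big(A+\operatorname{diag}(\alpha_ja_{jj})\big)x=b+\Delta b, \tag{6}$$

*where*

$$\tfrac38\varepsilon\le\alpha_j\le\tfrac58\varepsilon,\qquad |\Delta b|\le13nu\,(|A||x|+|b|).$$

*The matrix in (6) is SPD, and $\omega(x)\le\varepsilon$.*

Thus, apart from a rounding term, the whole backward error is a positive shift of the diagonal. The algorithm does not need to know $\nu$. The proof uses three lemmas.

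**Lemma 1.** *We have $SCS=A+\alpha D+E$, where $E$ is symmetric and $|E|\le6u|A|$. Moreover, $s_j^2\le2a_{jj}$, and the smallest eigenvalue $\mu$ of $C$ satisfies*

$$1\ge\mu\ge(\nu+\varepsilon)/7\ge\varepsilon/8 .$$

**Proof.** The relative error in $s_j^2$ is at most $4u$, and that in $c_{jk}s_js_k$, $j\ne k$, is at most $3u$. This gives the assertions on $E$ and $s_j$.

The $2\times2$ principal submatrices show that the entries of $D^{-1/2}AD^{-1/2}$ have modulus at most $2$. Hence $\|D^{-1/2}ED^{-1/2}\|_2\le12nu\le\varepsilon/8$. For $y=S^{-1}v$ it follows that

$$v^TCv\ge(\nu+\tfrac38\varepsilon)\,y^TDy\ge\tfrac12(\nu+\tfrac38\varepsilon)\|v\|_2^2 .$$

Since $\nu\ge-\varepsilon/8$, we have $\frac12(\nu+\frac38\varepsilon)\ge(\nu+\varepsilon)/7\ge\varepsilon/8$. Finally, $\mu\le1$ because $C$ has unit diagonal. $\square$

In particular, $|c_{jk}|\le1$, and $\|v\|_C=(v^TCv)^{1/2}$ is a norm. Put

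$$\Gamma=134\sqrt W/\mu\le2144\,n/\varepsilon\le\varepsilon\Theta/32. \tag{7}$$

Let $F_t$ be the free set during level $t$, and let $z^t$ be the iterate at the end of that level, with $z^0=0$. Define

$$\Delta^t=z^t-z^{t-1},\qquad m_t=\|\Delta^t\|_w,\qquad \delta_t=\|z^t\|_w-\|z^{t-1}\|_w .$$

Let $V_t$ be the sum of $w_j^2$ over all moves of level $t$, counted with repetition. Let $p^t$ and $q^t$ be the exact values of $r$ before the first move and after the last move of that level. Both are formed with the vector $g$ stored during the level.

**Lemma 2.** *Every level $t$ has finitely many moves, and with $h=h_t$ the following hold.*

*(a) For $j\in F_t$, the number $z_j^t$ is an integer multiple of $hw_j$, $|z^t_j|\le3\Theta h$, and $|q^t_j|\le\Gamma h$.*

*(b) $\|\Delta^t\|_C\le\Gamma h$ and $V_t\le134\,m_t/h$.*

*(c) $\mu\|\Delta^t\|_2^2\le60h\,\delta_t+10h\,m_t$.*

**Proof.** Let $\partial(a)=\{\operatorname{sign}a\}$ for $a\ne0$, and $\partial(0)=[-1,1]$. Every $\xi\in\partial(a)$ satisfies

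$$\xi(a'-a)\le|a'|-|a|\qquad\text{for all real }a'. \tag{8}$$

We use induction on $t$. The hypothesis is that, for each $j\in F_t$, the number $z_j^{t-1}$ is an integer multiple of $2hw_j$, and

$$|z_j^{t-1}|<2\Theta h,\qquad \operatorname{dist}\!\big(p^t_j,\ 120hw_j\,\partial(z_j^{t-1})\big)\le7hw_j. \tag{9}$$

For $t=1$ this follows from the choice of $h_0$. Note that (9) gives

$$|g_j|\le127hw_j+2n\Theta h\le3n\Theta h .$$

*Step 1: the size of the iterates.* Suppose that all moves made so far in this level were chosen with $\|\hat r-r\|_\infty\le h$. By (4) and (5), each move $(j,\sigma)$ decreased $\Phi$ by at least $h^2w_j^2/2$.

Let $V$ be the sum of $w_j^2$ over these moves. Let $z$ be the resulting iterate, with the additions in line 5 performed exactly. Put $\Delta=z-z^{t-1}$ and $\delta=\|z\|_w-\|z^{t-1}\|_w$. By (8) and (9),

$$(p^t)^T\Delta_F\le120h\delta+7h\|\Delta\|_w. \tag{10}$$

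We also have

$$\Phi(z^{t-1})-\Phi(z)=(p^t)^T\Delta_F-\tfrac12\|\Delta\|_C^2-60h\delta$$

and $\delta\le\|\Delta\|_w$. Therefore

$$h^2V+\|\Delta\|_C^2\le134h\|\Delta\|_w\le134h\sqrt W\,\|\Delta\|_2. \tag{11}$$

Since $\mu\|\Delta\|_2^2\le\|\Delta\|_C^2$ and $\mu\le1$, we obtain

$$\|\Delta\|_2\le\Gamma h,\qquad\|\Delta\|_C\le\Gamma h,\qquad V\le134^2W/\mu. \tag{12}$$

By (7), each free $z_j$ is an integer multiple of $hw_j$ of modulus at most $3\Theta h$. As $3\Theta<1/u$, it is a floating-point number. So the additions to $z$ are indeed exact.

*Step 2: the computed residual.* Each $\hat r_k$ has been obtained from $g_k$ by at most $n+V\le2^{20}n^2/\varepsilon$ steps of the form $a\leftarrow a-c_{kj}v$, where $|v|\le3\Theta h$. The exact intermediate values have modulus at most $6n\Theta h$. While the accumulated error is at most $h$, one such step adds an error of at most $10n\Theta uh$. By (2), the total error is at most

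$$10\cdot2^{37}n^4\varepsilon^{-3}uh\le h .$$

This applies before the first move and after each move. By induction on the moves, the supposition of Step 1 holds throughout the level. Now (11) and (12) show that the level is finite and that (b) holds.

*Step 3: the end of the level.* No move is admissible at the end. Applying the negation of (5) with both signs, and using $\|\hat r-r\|_\infty\le h$, we get

$$\operatorname{dist}\!\big(q^t_j,\ 60hw_j\,\partial(z_j^t)\big)\le3hw_j\qquad(j\in F_t). \tag{13}$$

Thus $|q_j^t|\le63hw_j\le\Gamma h$, which completes (a). By (8) and (13),

$$-(q^t)^T\Delta^t_F\le-60h\delta_t+3hm_t .$$

Adding (10) and using $p^t-q^t=C_{FF}\Delta_F^t$ gives (c).

*Step 4: the next level.* For $j\in F_{t+1}$, line 7 ensures that $|z_j^t|<\Theta h_t=2\Theta h_{t+1}$. The numbers $p_j^{t+1}$ and $q_j^t$ differ only by the rounding errors of line 7. As in Step 2, these total at most $10n^2\Theta uh_t\le h_{t+1}$. Since $h_t=2h_{t+1}$, (13) implies (9) at level $t+1$. $\square$

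A single level may involve almost all of the matrix, and there may be very many levels. The next lemma bounds their total cost. Let $U_t$ be the sum of $w_j^2$ over those $j\in F_t$ with $z_j^{t-1}\ne0$, and put $\Lambda=\lceil\log_2(3\Theta)\rceil$.

**Lemma 3.** *If the algorithm reaches level $T$, then*

$$\sum_{t=1}^T(U_t+V_t)\le10^5\,\frac{\Lambda W}{\mu}.$$

**Proof.** Put

$$M=\sum_{t=1}^T\frac{m_t}{h_t},\qquad Z^2=\sum_{t=1}^T\frac{\|\Delta^t\|_2^2}{h_t^2}.$$

Dividing Lemma 2(c) by $h_t^2$ and summing gives

$$\mu Z^2+10M\le60\sum_{t=1}^T\frac{\delta_t+m_t/3}{h_t}. \tag{14}$$

We estimate the right-hand side one unknown at a time.

Fix $j$. Let $\ell_j$ be the last level $t\le T$ with $j\in F_t$, and let $\tau_j=\max(0,\ell_j-\Lambda)$. Call the levels $1\le t\le\tau_j$ *early* for $j$, and the levels $\tau_j<t\le\ell_j$ *late*. There are at most $\Lambda$ late levels, and $\Delta_j^t=0$ for $\ell_j<t\le T$. Define

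$$P_j=\sum_{0\le t<\tau_j}\frac{|z_j^t|}{h_t},\qquad Q_j=\frac{|z_j^{\tau_j}|}{h_{\tau_j}},\qquad L_j=\sum_{t\text{ late}}\frac{|\Delta_j^t|}{h_t}.$$

If $\tau_j=0$, then $Q_j=0$. Otherwise Lemma 2(a) gives $|z_j^{\ell_j}|\le3\Theta h_{\ell_j}\le h_{\tau_j}$. In both cases, the triangle inequality yields

$$Q_j\le1+L_j. \tag{15}$$

Since $z^0=0$ and $1/h_t=2/h_{t-1}$, we have

$$\sum_{t\text{ early}}\frac{|z_j^t|}{h_t}=P_j+Q_j,\qquad\sum_{t\text{ early}}\frac{|z_j^{t-1}|}{h_t}=2P_j .$$

Consequently,

$$\sum_{t\text{ early}}\frac{|z_j^t|-|z_j^{t-1}|}{h_t}=Q_j-P_j,\qquad\sum_{t\text{ early}}\frac{|\Delta_j^t|}{h_t}\le Q_j+3P_j. \tag{16}$$

The quantity $P_j$, which measures the temporary values of $z_j$, cancels in the combination occurring in (14). The early levels contribute at most $\frac43Q_j$ to that combination, and the late levels at most $\frac43L_j$. By (15),

$$\sum_{t=1}^T\frac{|z_j^t|-|z_j^{t-1}|+\frac13|\Delta_j^t|}{h_t}\le\tfrac43(1+2L_j). \tag{17}$$

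The Cauchy–Schwarz inequality, applied to the pairs $(j,t)$ with $t$ late for $j$, gives

$$\sum_jw_jL_j\le\sqrt{\Lambda W}\,Z .$$

Multiply (17) by $w_j$, sum over $j$, and substitute in (14). Since $\sum_jw_j\le W$, we obtain

$$\mu Z^2+10M\le80W+160\sqrt{\Lambda W}\,Z\le80W+\mu Z^2+6400\,\frac{\Lambda W}{\mu}.$$

Hence

$$M\le648\,\Lambda W/\mu. \tag{18}$$

Lemma 2(b) gives $\sum_tV_t\le134M$. It remains to bound $\sum_tU_t$. The identity in (16), together with (15), gives

$$P_j\le Q_j+\sum_{t\text{ early}}\frac{|\Delta_j^t|}{h_t}\le1+\sum_{t=1}^T\frac{|\Delta_j^t|}{h_t},$$

so $\sum_jw_jP_j\le W+M$.

If $j\in F_t$ and $z_j^{t-1}\ne0$, then $|z_j^{t-1}|\ge h_{t-1}w_j$. Thus $j$ contributes at most $w_jP_j$ to $\sum_tU_t$ during its early levels, and at most $\Lambda w_j^2$ during its late levels. Therefore

$$\sum_{t=1}^T(U_t+V_t)\le(\Lambda+1)W+135M,$$

and (18) completes the proof. $\square$

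**Proof of Theorem 2.** *Operation count.* Store the keys $|g_j|/w_j$, $j\in F$, in a binary max-heap. Keys are changed or deleted only in line 7, and this happens at most $N$ times in the whole run. Thus the initialization, the updates of $g$ and the upkeep of the heap cost $O(N\log2n)$ operations.

Call $k$ a *neighbour* of $j$ if $c_{kj}\ne0$; each index is its own neighbour. A level is carried out as follows.

- In line 3, form $\hat r_k$ only for the free neighbours of nonzero free unknowns. For the other free indices, $\hat r_k=g_k$ requires no work.
- Put these neighbours on a list of indices to be tested. Add all indices whose key exceeds $62h$. A search from the root of the heap finds them in time proportional to one plus their number. No index outside the list has an admissible move.
- Remove and test indices until the list is empty. After each move $(j,\sigma)$, put the free neighbours of $j$ on the list.
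- In line 7, inspect only the free unknowns that were initially nonzero or were moved. Reset the entries of $\hat r$ that were used.

Every index whose key exceeds $62h$ is a neighbour of a free unknown that was initially nonzero or was moved. Otherwise it would still have an admissible move at the end of the level. Since $d_j\le w_j^2$, level $t$ costs $O(1+U_t+V_t)$ operations in addition to those already counted.

We have $U_t=V_t=0$ exactly when $z_F=0$ and the largest key is at most $62h_t$. Such a level changes nothing. If the largest key is zero, the algorithm has already stopped. Otherwise a whole run of these levels can be skipped in $O(1)$ operations, using the exponent of that key.

Every level actually executed therefore has $U_t+V_t\ge1$. The bound in Lemma 3 is independent of $T$, so the algorithm stops. Its total cost is $O(N\log2n+\Lambda W/\mu)$. Lemma 1 and the relations $W<4N$ and $\Lambda=O(\log(2n/\varepsilon))$ give the stated bound.

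*Backward error.* Let $z$ be the final iterate. Define

$$e_j=g_j-\Big(f_j-\sum_{k\notin F}c_{jk}z_k\Big).$$

Here $g$ and $F$ are taken just before $j$ is frozen, or at termination if $j$ is never frozen. Frozen unknowns already have their final values. The standard error bound for an inner product [8, Section 3.1] therefore gives

$$|e|\le2nu\,(|f|+|C||z|). \tag{19}$$

If $j$ is never frozen, then $z_j=0$, and the stopping test gives $(f+e-Cz)_j=0$. If $j$ is frozen at level $\ell$, then

$$(f+e-Cz)_j=q_j^\ell-\sum_{t>\ell}(C\Delta^t)_j .$$

Since $c_{jj}=1$, we have $|(Cv)_j|\le\|v\|_C$ for every $v$. By Lemma 2, (7) and the freezing rule,

$$|(f+e-Cz)_j|\le\Gamma h_\ell+\sum_{t>\ell}\Gamma h_t\le2\Gamma h_\ell\le\frac{\varepsilon}{16}|z_j| .$$

Consequently $(C+\operatorname{diag}(\zeta_j))z=f+e$ for some numbers $\zeta_j$ with $|\zeta_j|\le\varepsilon/16$.

Put $x'=S^{-1}z$ and $\alpha_j=\alpha+\zeta_js_j^2/a_{jj}$. By Lemma 1, $|\alpha_j-\varepsilon/2|\le\varepsilon/8$. With $\tilde A=A+\operatorname{diag}(\alpha_ja_{jj})$, we have $(\tilde A+E)x'=Sf+Se$. Hence (6) holds with

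$$\Delta b=(Sf-b)+Se-Ex'+\tilde A(x-x').$$

Now use (19), Lemma 1 and the bounds

$$|Sf-b|\le u|b|,\qquad|x-x'|\le u|x'|,\qquad|SCS|\le2|A|,\qquad|\tilde A|\le2|A| .$$

They give

$$|\Delta b|\le\big(1+2n(1+u)\big)u|b|+(4n+8)u|A||x'|\le13nu\,(|A||x|+|b|).$$

The matrix $\tilde A$ is SPD because $\nu+\frac38\varepsilon>0$. Finally, (6) and (2) imply $\omega(x)\le\frac58\varepsilon+13nu\le\varepsilon$. $\square$

The theorem also gives relative accuracy in every component, however small, at a cost logarithmic in the componentwise condition number.

**Corollary 1.** *Let $A$ be SPD, and suppose that $x^*=A^{-1}b$ has no zero component. Let $\chi\ge1$ satisfy*

$$|A^{-1}|(|A||x^*|+|b|)\le\chi|x^*| .$$

*Given $0<\eta\le1$, let $\varepsilon$ be the largest power of two not exceeding $\eta/(2\chi)$, and assume (2). Then Algorithm 1 returns $x$ with $|x-x^*|\le\eta|x^*|$ after $O(N\nu^{-1}\log(2n\chi/\eta))$ operations.*

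**Proof.** Put $\rho=\max_j|x_j-x_j^*|/|x_j^*|$. By Theorem 2,

$$|x-x^*|\le\varepsilon|A^{-1}|(|A||x|+|b|)\le\varepsilon(1+\rho)\chi|x^*| .$$

Thus $\rho\le\eta(1+\rho)/2$, and so $\rho\le\eta$. The operation count follows from Theorem 2. $\square$

## 3. Illustrative examples

The following examples are analytic. In each of them, the precision is assumed to satisfy (2).

**Example 1.** Let $G$ be the adjacency matrix of a connected graph with maximum degree $d\ge1$. Take $A=I-\theta G$, where $\theta\le1/(2d)$ is a power of two, and let $b$ be the first unit vector. Then $\nu\ge1/2$, and the spectral condition number of $A$ is at most $3$.

Suppose that $\omega(x)\le1/4$. By Theorem 1, $x$ solves a system whose matrix is an irreducible, strictly diagonally dominant M-matrix, and whose right-hand side is a positive multiple of $b$. Hence every component of $x$ is positive.

Every vector in $\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}$ vanishes at the vertices whose distance from vertex $1$ is at least $m$. A Krylov method started from zero therefore needs at least $n$ steps on a path with endpoint $1$. It needs at least $3n^{1/3}-2$ steps on a cubic grid with corner $1$. Algorithm 1 takes $O(N\log(2n/\varepsilon))$ operations on every such graph.

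Corollary 1 applies with $\chi=4n$. Indeed, $X=A^{-1}$ is positive, $X_{kk}\le2$, and $|A|x^*+b=2x^*$. Moreover,

$$X_{jk}X_{k1}\le X_{kk}X_{j1}.$$

For $k\in\{1,j\}$ this is an equality. Otherwise $X_{j1}-X_{jk}X_{k1}/X_{kk}$ is an entry of the inverse of a principal submatrix of $A$, and that inverse is nonnegative. Summing over $k$ gives $Xx^*\le2nx^*$, as required.

**Example 2.** Let $H$ be the Hilbert matrix, which is used as a test problem in [11, 13], and let $A$ be obtained by rounding its entries to working precision. The stored matrix need not be positive definite. However, $|A-H|\le uH$ and $H_{jk}^2\le H_{jj}H_{kk}$, so

$$y^TAy\ge-u|y|^TH|y|\ge-2nu\,y^TDy .$$

Thus $\nu\ge-2nu\ge-\varepsilon/8$, and Theorem 2 applies. For every right-hand side, it gives $\omega(x)\le\varepsilon$ in $O(n^2\varepsilon^{-1}\log(2n/\varepsilon))$ operations, although the condition number of $H$ grows exponentially with $n$. The same argument covers the rounded form of any positive semidefinite matrix with positive diagonal.

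**Example 3.** The factor $1/\varepsilon$ cannot be removed from the analysis of Algorithm 1. Let $n$ be even, let $A$ be block diagonal with blocks

$$\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$

and let $b=(1,\dots,1)^T$. Here $\nu=0$ and $N=2n$.

If $\omega(x)\le\varepsilon\le1/2$, adding the two residuals of the first block gives

$$2\le\varepsilon\,(2|x_1|+2|x_2|+2).$$

Hence $|x_1|+|x_2|\ge1/(2\varepsilon)$, and so $|z_1|+|z_2|\ge1/(4\varepsilon)$. By the choice of $h_0$, every move has length less than $1/60$. The same holds in each block, so the algorithm makes at least $7n/\varepsilon$ moves. The bound of Theorem 2 is therefore attained up to its logarithmic factor.

## 4. Conclusion

We have shown that every positive semidefinite system with positive diagonal can be solved to any fixed componentwise backward error in nearly linear time. The algorithm is deterministic and works in floating point with logarithmically many significant bits, barring overflow and underflow. Up to a rounding term, its output solves a system with a slightly shifted diagonal.

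This is a complexity result, and we make no claim about practical speed. The constants have not been optimized, and the required precision is about three times the number of digits in $\varepsilon$, plus $O(\log n)$ bits. If both $\nu$ and $\varepsilon$ are very small, the bound exceeds the cost of a factorization.

For the normwise backward error, the dependence on $\varepsilon$ can be reduced to $\varepsilon^{-1/2}$ [4]. It remains open whether a two-step term, such as that of [11], can achieve the same for the componentwise error while keeping the cost nearly linear in $N$.
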